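# Locating the Winners When Rank Migration Is Limited

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chance of gaining from a treatment, viewed as a function of one's rank in the control distribution, is not identified. We find its exact identified set, for arbitrary marginal distributions and under any pointwise lower bound on the copula of the potential outcomes. This gives explicit sharp bounds on the share of winners in every interval of ranks, and these bounds are jointly sharp. A single joint distribution attains the lower bound at all poverty lines at once. For the whole population, the sharp bound is the familiar convex-order bound computed on the best monotone rescaling of the outcome.

## 1 Introduction

A policymaker who learns that a program helps some people will want to know where in the population they are. Let $Y_0$ and $Y_1$ be the control and treated outcomes, with ranks $U$ and $V$. Kaji and Cao (2023) used the two marginal distributions to bound the *subgroup proportion of winners (SPW)*,
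$$P(Y_1>Y_0\mid a<U<b),$$
one subgroup at a time. Every SPW is an average of the *winner curve*,
$$w(u)=P(Y_1>Y_0\mid U=u).$$
This paper asks which functions can be the winner curve.

Two of their remarks motivate the question. First, their bounds are pointwise, so it is unclear which values can occur together across subgroups. Second, the extremal distributions let some people leap across the population, and excluding such distributions may forfeit explicit formulas. We address both by working under a *migration cap*,
$$P(U\le u,\ V>v)\le K(u,v)\quad\text{for all }u,v\in[0,1]. \tag{1}$$
The researcher chooses $K$. The choices range from no restriction, through positive quadrant dependence, to rank invariance.

We show that the identified set of $w$ is described by two inequalities for each interval of ranks. Every curve in it is generated by a distribution under which the winners keep their order among themselves, as do the others. We then solve the inequalities to obtain the sharp SPW bounds.

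The unrestricted whole-population problem goes back to Makarov (1981). Heckman et al. (1997), Fan and Park (2010), and Zhang and Richardson (2024) studied it for treatment effects. Firpo and Ridder (2019) showed that the Makarov bounds are not uniformly sharp across effect sizes. We fix the effect size, vary the subgroup, and reach the opposite conclusion. Other restrictions in use include stochastic increasingness (Frandsen and Lefgren, 2021), positive dependence of ordinal outcomes (Mandel and Rodan, 2026), and support restrictions (Kim, 2014; Côté and Wang, 2026). Kim's bounds, like ours, add up Makarov-type terms.

Closest to our bounds is work on sums of risks. Williamson and Downs (1990) gave sharp bounds for a sum whose copula is bounded below. For a difference, their assumption puts a *ceiling* on positive dependence, whereas (1) puts a floor on it. In our direction, there are bounds based on the convex order (e.g., Bignozzi et al., 2015), which are not sharp in general. Lux and Rüschendorf (2019) derived an infinite-dimensional dual under two-sided copula bounds and relaxed it to finite unions of rectangles. The validity of our bounds is an inequality of that kind. To our knowledge, the new results are that this relaxation loses nothing under (1), for any subgroup, and the description of the entire curve.

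Section 2 gives examples, and Section 3 states the results. Section 4 applies them to the whole population. Section 5 concludes, and Appendix A holds the proofs.

## 2 Motivating Examples

**Example 1** (A mobility benchmark). Suppose that a panel of untreated households records transitions between wealth quintiles over ten years. A researcher may believe that one small loan reshuffles households no more than a decade of ordinary life does. This is (1) at finitely many points $(u,v)$. □

**Example 2** (Positive dependence). If $C_0$ is a copula and $K(u,v)=u-C_0(u,v)$, then (1) says that the copula of $(U,V)$ is at least $C_0$. The choice $C_0(u,v)=uv$ is positive quadrant dependence. Gaussian copulas with increasing correlation give a sensitivity analysis that ends at rank invariance. □

**Example 3** (No long climbs). If tutoring raises no student's rank by more than $\delta$, then (1) holds with $K(u,v)=\min\{u,\,1-v,\,[u+\delta-v]_+\}$, where $[x]_+=\max\{x,0\}$. □

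**Example 4** (Several poverty lines). An agency counts the winners with a nonincreasing weight $\omega(U)\ge0$. The count is a mixture of the masses of winners below different poverty lines. Mixing the pointwise lower bounds is valid, but its sharpness depends on whether they can hold together. □

## 3 Main Results

### 3.1 Setting

The cdfs $F_0$ and $F_1$ are known and arbitrary. Their left-continuous quantile functions are $Q_0$ and $Q_1$. The ranks $U$ and $V$ are uniform on $(0,1)$ and satisfy $Y_0=Q_0(U)$ and $Y_1=Q_1(V)$. Put
$$R(u)=F_1(Q_0(u)),$$
extended to $u=0$ and $u=1$ by taking limits. Then $R$ is nondecreasing, and a person is a winner exactly when $V>R(U)$.

Results on $Y_1-Y_0>c$ follow by shifting $Y_0$. Results on losers follow by changing the signs of both outcomes, which turns the cap into $K(1-u,1-v)+u-v$.

### 3.2 Definition of the Migration Cap

Write $N(u,v)=P(U\le u,V>v)$. A *cap* is a function $K$ that is nondecreasing in $u$, nonincreasing in $v$, 1-Lipschitz in each argument, and satisfies
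$$[u-v]_+\le K(u,v)\le\min\{u,1-v\}. \tag{2}$$
We do not require $u-K(u,v)$ to be a copula.

These requirements lose no generality, because every $N$ meets them. Any consistent family of restrictions $N(s,t)\le k(s,t)$, $(s,t)\in S$, is equivalent to the cap
$$K(u,v)=\min\Big\{u,\ 1-v,\ \inf_{(s,t)\in S}\big(k(s,t)+[u-s]_++[t-v]_+\big)\Big\}.$$
This is the envelope used by Tankov (2011).

A joint distribution is *admissible* if it satisfies (1). Rank invariance is always admissible. Some statements use the following condition, which says that the cap does not by itself forbid a rank from winning.

**Condition P.** $K(u,R(u))>0$ for almost every $u$ with $R(u)<1$.

It holds for all marginals when there is no restriction, under positive quadrant dependence, and under a Gaussian cap with correlation below one.

### 3.3 Subgroup Proportions of Winners

#### 3.3.1 Statement

For $s\le t$, define
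$$\ell(s,t)=[t-R(t)-K(s,R(t))]_+,\qquad h(s,t)=\min\{t-s,\ K(t,R(s))\}.$$
These bound the mass of winners with ranks in $(s,t]$. Among those with $U\le t$, a mass of at least $t-R(t)$ must end above $R(t)$. At most $K(s,R(t))$ of it starts below $s$, and the remainder consists of winners in $(s,t]$. In the other direction, every winner in $(s,t]$ starts below $t$ and ends above $R(s)$.

We can cut a subgroup into pieces and add up these bounds. Let
$$L(a,b)=\sup\sum_{i=1}^k\ell(u_{i-1},u_i),\qquad H(a,b)=\inf\sum_{i=1}^k h(u_{i-1},u_i),$$
where both extrema are over finite partitions $a=u_0<\dots<u_k=b$.

**Theorem 1** (Bounds under a migration cap). *For every admissible distribution and $0\le a<b\le1$,*
$$\frac{L(a,b)}{b-a}\le P(Y_1>Y_0\mid a<U<b)\le\frac{H(a,b)}{b-a}. \tag{3}$$
*The functions $L$ and $H$ are 1-Lipschitz in each argument. Moreover:*

1. *For each $a$, one admissible distribution attains the lower bound for all $b>a$. For each $b$, one attains it for all $a<b$.*
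2. *Under Condition P, fix $c\in[0,1]$ and $\varepsilon>0$. One admissible distribution comes within $\varepsilon$ of the upper bound on all intervals $(c,b)$ and of the lower bound on all intervals $(a,c)$. Another does so with "upper" and "lower" exchanged.*
3. *Without Condition P, the sharp upper bound is obtained by replacing $R$ with $\min\{R+\eta,1\}$ in $H$ and letting $\eta\downarrow0$.*

When $K(u,v)=\min\{u,1-v\}$, the bounds (3) are those of Kaji and Cao (2023, Theorem 3). They remarked that their bounds usually cannot be attained uniformly over $a$ or $b$. Part 1 shows that, for the lower bound, an obstruction can arise only when both endpoints move. In particular, the sharp lower bound in Example 4 is $\int\omega(b)\,dL(0,b)$.

Part 2 settles comparisons between the poor and the rich. Sharp bounds on the gap between the SPWs of $\{U<c\}$ and $\{U>c\}$ are obtained by subtracting the separate bounds.

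If $Y_0$ takes finitely many values, with cumulative probabilities $0=p_0<\dots<p_n=1$, the lower bound is computed in $O(n^2)$ operations by
$$L(0,p_j)=\max_{i<j}\{L(0,p_i)+\ell(p_i,p_j)\},\qquad L(0,0)=0. \tag{4}$$

#### 3.3.2 Normal Distribution Example

Let $\Phi$ and $\varphi$ be the standard normal cdf and density. Take the cap of the Gaussian copula with correlation $1-\sigma^2/2$. Under that copula, $\sigma$ is the standard deviation of the change in one's normal score. When the treatment effect is also of order $\sigma$, the bounds can be evaluated rank by rank.

Define the continuous function $\Psi$ by $\Psi(x)=0$ for $x\le0$ and
$$\Psi\big(\varphi(q)/\Phi(q)\big)=1-\Phi(q),\qquad q\in\mathbb R.$$

**Theorem 2** (Small effects and mild migration). *Let $\sigma\to0$, and let the marginals vary so that $[\Phi^{-1}(u)-\Phi^{-1}(R(u))]/\sigma$ converges to a continuous function $\theta(u)$, locally uniformly on $(0,1)$. Then*
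$$L(a,b)\to\int_a^b\Psi(\theta(u))\,du,\qquad H(a,b)\to\int_a^b[1-\Psi(-\theta(u))]\,du.$$

The function $\Psi$ equals $1/4$, $1/2$, and $3/4$ at about $0.42$, $0.80$, and $1.27$. For $Y_0\sim N(0,1)$ and $Y_1\sim N(\theta\sigma,1)$, a majority is therefore guaranteed to win in the limit exactly when $\theta>\sqrt{2/\pi}$. The unrestricted lower bound tends to zero along the same sequence.

### 3.4 The Winner Curve

#### 3.4.1 Statement

**Theorem 3** (Identified set of the winner curve). *A measurable $w:(0,1)\to[0,1]$ is the winner curve of an admissible distribution if and only if*
$$t-R(t)-K(s,R(t))\le\int_s^t w(u)\,du\le K(t,R(s))\quad\text{for all }0\le s\le t\le1 \tag{5}$$
*and, for almost every $s$ with $w(s)>0$,*
$$\int_s^t w(u)\,du<K(t,R(s))\quad\text{for all }t\in[s,1]. \tag{6}$$
*The distribution can be chosen so that $U$ and $V$ are comonotone among the winners and also among the nonwinners.*

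*Moreover, $w$ is a uniform limit of such curves if and only if its average over every interval lies between the sharp SPW bounds of Theorem 1.*

Condition (6) only separates winners from ties. Without a cap, (5) reduces to
$$\int_0^t w\ge t-R(t)\quad\text{and}\quad\int_t^1w\le1-R(t)\quad\text{for all }t.$$

The last claim of the theorem says that intervals of ranks exhaust the information about $w$. This is special to proportions of winners, and it fails for subgroup treatment effects. To see the failure, let $Y_1$ be uniform on $(0,1)$ and impose no cap. For $m(u)=\mathbb E[Y_1\mid U=u]$, the bounds of Kaji and Cao (2023, Theorem 1) read
$$\Big|\int_a^b(m-\tfrac12)\Big|\le \frac{x(1-x)}2,\qquad x=b-a.$$
Let $m$ equal $1/8$ on the first and third quarters of $(0,1)$ and $7/8$ elsewhere. The left side is at most $\frac38\min\{x,\frac14,1-x\}$, so every interval bound holds. Yet no half of the population can have a mean treated outcome below $1/4$.

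#### 3.4.2 Uniform Distribution Example

Let $Y_0$ be uniform on $(0,1)$ and $Y_1$ uniform on $(d,1+d)$, where $0<d<1$. Then $R(u)=[u-d]_+$. Without a cap, $L(0,b)=\min\{b,d\}$.

Under positive quadrant dependence,
$$L(0,b)=\min\{b,d\}+d\,[b-d]_+.$$
To verify this, call the right side $A(b)$. A cut at $d$ gives $L(0,b)\ge A(b)$. For the reverse inequality, it suffices that $A(t)-A(s)\ge\ell(s,t)$ for $s\le t$. This is immediate if $t\le d$. If $t\ge d$, then $A(t)-A(s)$ exceeds $d-s(1-t+d)$ by $(s-d)(1-t)$ when $s\ge d$, and by $(d-s)(t-d)$ when $s\le d$. The guaranteed share of winners thus rises from $d$ to $2d-d^2$.

Under the cap of Example 3, cuts at $d+j(d+\delta)$, $j=0,1,\dots$, show that $L(0,b)$ is at least the measure of
$$\{u<b:\ u\bmod(d+\delta)<d\}.$$
This value is attained. Divide the ranks into blocks of length $d+\delta$, the last possibly shorter, and move the lowest mass $d$ of each block to its top. Since $\ell\le d$, at least $1/(d+\delta)$ pieces are needed to reach $L(0,1)$. Hence no fixed number of cuts suffices in Theorem 1.

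## 4 Application: The Share Who Do Not Gain

### 4.1 How Much Does the Convex-Order Bound Lose?

Suppose that the cap comes from a copula $C_0$. Let $(Y_0^*,Y_1^*)$ have that copula and the given marginals. When the means are finite, $Y_1-Y_0$ is smaller than $Y_1^*-Y_0^*$ in the convex order. Markov's inequality then gives
$$P(Y_1\le Y_0)\le\inf_{\lambda\ge0}\mathbb E[1+\lambda Y_0^*-\lambda Y_1^*]_+. \tag{7}$$
The right side changes if we measure outcomes in logarithms, while the left side does not. This dependence on the scale turns out to be the only loss.

**Theorem 4** (Sharpness after rescaling). *For all marginals and every copula $C_0$,*
$$\max_{\text{admissible}}P(Y_1\le Y_0)=\inf_g\ \mathbb E[1+g(Y_0^*)-g(Y_1^*)]_+,$$
*where $g$ ranges over nondecreasing real functions. Integer-valued step functions suffice.*

In the example of Section 3.4.2, take $d=0.1$. The Makarov bound guarantees that 10% of the population wins. Under positive quadrant dependence, (7) guarantees about 13.2%, the root $q$ of $q(1+d-\frac23\sqrt{2q})=d$. The sharp figure is 19%.

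### 4.2 Sums of Negatively Dependent Risks

Let $(X_1,X_2)$ have given marginals and a copula bounded *above* by that of $(X_1^*,X_2^*)$, a pair with the same marginals. Changing the sign of one variable reverses the order of copulas. Theorem 4 with $Y_1=X_1$ and $Y_0=c-X_2$ therefore gives
$$\max P(X_1+X_2\le c)=\inf_g\ \mathbb E[1+g(c-X_2^*)-g(X_1^*)]_+.$$
This is the counterpart, for an upper bound on the copula, of the theorem of Williamson and Downs (1990).

## 5 Conclusion

We determined every winner curve that is consistent with two marginal distributions and a cap on rank migration. The resulting SPW bounds are explicit and jointly sharp, and they connect the unrestricted bounds to rank invariance.

The results concern identification, for one effect threshold at a time. Any finite collection of partitions gives valid intersection bounds, but we have not studied inference when the number of cuts grows with the sample.

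## Appendix A: Proofs

Lemmas 1 and 2 and the proof of (5) use no property of $R$ other than monotonicity. We begin with the construction behind all sharpness claims. Copulas supported on two increasing curves appear in Fredricks and Nelsen (1997). Here the winners' treated ranks are chosen by the envelope (8).

**Lemma 1.** *Let $w:(0,1)\to[0,1]$ satisfy (5). There are an admissible $(U,V)$ and an event $G$ with $P(G\mid U)=w(U)$ such that, almost surely, $V\ge R(U)$ on $G$ and $V\le R(U)$ off $G$. The ranks are comonotone on $G$ and off $G$. If (6) also holds, then $V>R(U)$ almost surely on $G$.*

*Proof.* Let $A(u)=\int_0^uw$ and $p=A(1)$, and define
$$B(v)=\max_{s\in[0,1]}\{A(s)-K(s,v)\}. \tag{8}$$
Then $B$ is nondecreasing and 1-Lipschitz. By (2), $K(s,0)=s$ and $K(s,1)=0$, so $B(0)=0$ and $B(1)=p$. Hence $\bar A(u)=u-A(u)$ and $\bar B(v)=v-B(v)$ are continuous and nondecreasing from $0$ to $1-p$.

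We claim that, for every $t$,
$$B(R(t))\le A(t),\qquad \bar A(t)\le\bar B(R(t)). \tag{9}$$
Equivalently, $A(s)-K(s,R(t))$ is at most both $A(t)$ and $A(t)-t+R(t)$, for every $s$.

- For $s\le t$, the first bound is trivial and the second is the left inequality in (5).
- For $s\ge t$, the first is the right inequality in (5). The second follows from $A(s)\le A(t)+s-t$ and $K(s,R(t))\ge s-R(t)$.

Let $G$ have probability $p$. On $G$, draw $\xi$ uniformly from $(0,p)$ and set $(U,V)=(A^{-1}(\xi),B^{-1}(\xi))$. Off $G$, draw $\xi$ uniformly from $(0,1-p)$ and set $(U,V)=(\bar A^{-1}(\xi),\bar B^{-1}(\xi))$. All inverses are left-continuous. Both ranks are uniform, $P(G\mid U)=w(U)$, and
$$N(u,v)=[A(u)-B(v)]_++[\bar A(u)-\bar B(v)]_+.$$
If the second term is zero, then $N(u,v)\le K(u,v)$ by (8). If it is positive, (9) gives $v<R(u)$ and hence $B(v)\le A(u)$. In that case $N(u,v)=u-v\le K(u,v)$. So the distribution is admissible.

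Off $G$, we have $\xi=\bar A(U)\le\bar B(R(U))$, so $V\le R(U)$. On $G$, we have $B(V)=\xi=A(U)\ge B(R(U))$. There, $V<R(U)$ would require $B$ to be flat at level $\xi$, which happens for only countably many $\xi$.

Finally, suppose that (6) holds. Almost every $t$ with $w(t)>0$ satisfies $A'(t)>0$, and hence $A(s)<A(t)$ for all $s<t$. Together with (6), this gives $A(s)-K(s,R(t))<A(t)$ for all $s$. The maximum in (8) is attained, so $B(R(t))<A(t)$. Thus $B(V)>B(R(U))$ almost surely on $G$. ∎

*Proof of Theorem 3.* Sufficiency of (5) and (6) is Lemma 1.

For necessity, note that among people with $U\in(s,t]$, the event $V>R(t)$ implies winning, and winning implies $V>R(s)$. Therefore
$$N(t,R(t))-N(s,R(t))\le\int_s^tw\le N(t,R(s))-N(s,R(s)). \tag{10}$$
Since $[u-v]_+\le N(u,v)\le K(u,v)$, this gives (5).

For (6), let $\bar v(u)=\min\{v:N(u,v)=0\}$, which is nondecreasing. Almost surely, $V\le\bar v(q)$ for every rational $q\in[U,1]$, and $U$ is a continuity point of $\bar v$. So $V\le\bar v(U)$. Almost every winner therefore has $R(U)<\bar v(U)$, that is, $N(U,R(U))>0$. Now (10) gives (6).

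We turn to the last claim. A uniform limit of winner curves clearly obeys the sharp bounds. For the converse, let $\mathcal Z=\{u:K(u,R(u))=0\}$. By (6) with $t=s$, every admissible winner curve vanishes almost everywhere on $\mathcal Z$. We first prove the following.

> (∗) If $w$ satisfies (5) and vanishes almost everywhere on $\mathcal Z$, then it is a uniform limit of admissible winner curves.

For $[s+t-1]_+\le\alpha\le\min\{s,t\}$, the function $\min\{u,v,\alpha+[u-s]_++[v-t]_+\}$ is a copula (Nelsen, 2006, Theorem 3.2.3). With $\alpha=s-K(s,t)$, it has
$$N(u,v)=\max\{[u-v]_+,\ K(s,t)-[s-u]_+-[v-t]_+\}\le K(u,v).$$
Mix these copulas with positive weights over all rational $(s,t)$. The mixture is admissible, and by continuity its $N$ is positive wherever $K$ is. By (10), its winner curve $w^\circ$ satisfies the strict inequality in (6) at every $s\notin\mathcal Z$. Hence $(1-\varepsilon)w+\varepsilon w^\circ$ satisfies (5) and (6) for $0<\varepsilon<1$. This proves (∗).

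Now suppose that $w$ obeys the sharp bounds on every interval. Then it obeys every valid bound on an interval. These include (5) and the bound $\int_s^tw\le\operatorname{Leb}((s,t)\setminus\mathcal Z)$. The latter forces $w=0$ almost everywhere on $\mathcal Z$, so (∗) applies. ∎

The inequalities (5) are difference constraints on $\int_0^t w$, and such systems are classically solved by longest paths. The next lemma shows that a longest path never needs to turn around. Define
$$e(s,t)=\begin{cases}\ell(s,t)&s\le t,\\-h(t,s)&s\ge t.\end{cases}$$
Both expressions vanish at $s=t$.

**Lemma 2.** *If $s\ge\max\{r,t\}$ or $s\le\min\{r,t\}$, then $e(r,s)+e(s,t)\le e(r,t)$.*

*Proof.* Write $R_t=R(t)$. First,
$$[t-R_t]_+-K(r,R_t)\le e(r,t). \tag{11}$$
For $r\le t$, this follows from $K\ge0$. For $r>t$ and $R_t\ge t$, it follows from the definition of $h$. For $r>t>R_t$, the left side is at most $t-r$ by (2).

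*Case $s\ge\max\{r,t\}$.* We must bound $\ell(r,s)-h(t,s)$. If $\ell(r,s)=0$, the claim holds because $h(t,\cdot)$ is nonnegative and nondecreasing. Otherwise, use $h(t,s)\ge s-\max\{t,R_t\}$ and the fact that $v+K(r,v)$ is nondecreasing in $v$:
$$\ell(r,s)-h(t,s)\le\max\{t,R_t\}-R_s-K(r,R_s)\le[t-R_t]_+-K(r,R_t).$$
Then apply (11).

*Case $s\le\min\{r,t\}$.* We must bound $\ell(s,t)-h(s,r)$. If $h(s,r)=K(r,R_s)$, use $K(r,R_s)\ge K(r,R_t)$, $\ell(s,t)\le[t-R_t]_+$, and (11). If $h(s,r)=r-s$, use $\ell(s,t)\le\ell(r,t)+r-s$ when $r\le t$, and $\ell(s,t)\le t-s$ when $r>t$. ∎

*Proof of Theorem 1.* For $0\le w\le1$, condition (5) is equivalent to $\ell(s,t)\le\int_s^tw\le h(s,t)$ for all $s\le t$. Summing over a partition gives (3).

Let $D(s,t)$ be the supremum of $\sum_ie(u_{i-1},u_i)$ over all finite sequences from $s$ to $t$, monotone or not. By Lemma 2, deleting a turning point never lowers the sum. Hence $D(s,s)=0$ and, for $s<t$,
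$$D(s,t)=L(s,t),\qquad D(t,s)=-H(s,t).$$
Concatenating sequences gives $D(r,t)\ge D(r,s)+D(s,t)$.

Fix $c$, and let $A$ be either $D(c,\cdot)$ or $-D(\cdot,c)$. In both cases, $A(t)-A(s)\ge D(s,t)\ge e(s,t)$ for all $s,t$. So for $s\le t$,
$$0\le\ell(s,t)\le A(t)-A(s)\le h(s,t)\le t-s.$$
This proves the Lipschitz claim. It also shows that $A$ has a derivative with values in $[0,1]$ that satisfies (5). Call the two derivatives $w_c$ and $w^c$. For $a<c<b$,
$$\int_c^bw_c=L(c,b),\quad\int_a^cw_c=H(a,c),\quad\int_c^bw^c=H(c,b),\quad\int_a^cw^c=L(a,c). \tag{12}$$

For part 1, apply Lemma 1 to $w_a$. Nobody outside $G$ wins, so the resulting winner curve is at most $w_a$. By (3) and (12), its integral over $(a,b)$ equals $L(a,b)$ for every $b$. The same argument with $w^b$ proves the other claim.

For part 2, note that if $R(s)=1$, then (5) gives $\int_s^1w\le K(1,1)=0$. Under Condition P, every solution of (5) therefore vanishes almost everywhere on $\mathcal Z$. Apply (∗) to $w^c$ and $w_c$.

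For part 3, let $H_\eta$ be computed from $R_\eta=\min\{R+\eta,1\}$. Lemma 1 and (12), applied with $R_\eta$, give an admissible distribution with
$$P(V\ge R_\eta(U),\ a<U<b)\ge H_\eta(a,b).$$
Since $V<1$ almost surely, these people are winners. Conversely, under any admissible distribution,
$$P(V>R(U),\ a<U<b)=\lim_{\eta\downarrow0}P(V>R_\eta(U),\ a<U<b)\le\liminf_{\eta\downarrow0}H_\eta(a,b).$$
So the limit of $H_\eta(a,b)$ exists and is the sharp bound. ∎

*Proof of (4).* Consider an interior cut $u_i$ of a partition. If $\ell(u_{i-1},u_i)=0$, delete it. This does not lower the sum, because $\ell$ is nonincreasing in its first argument. Otherwise, move $u_i$ to the right until it reaches some $p_j$ or merges with the next cut. As $R$ is constant on $(p_{j-1},p_j]$, its own term rises at unit rate, and the next term falls at most at unit rate. So cuts at the $p_j$ suffice. ∎

*Proof of Theorem 2.* By the Lipschitz property, we may assume $0<a<b<1$. Let $Z\sim N(0,1)$ and $\kappa(y)=\mathbb E[Z-y]_+$, so that $\kappa(-y)=y+\kappa(y)$.

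Under the Gaussian copula, the two normal scores are $S-\sigma Z/2$ and $S+\sigma Z/2$, where $S\sim N(0,1-\sigma^2/4)$ is independent of $Z$. The event defining $K(\Phi(z),\Phi(z+\sigma y))$ confines $S$ to an interval of length $\sigma[Z-y]_+$. On that interval, the density of $S$ is $\varphi(z)+O(\sigma(1+|Z|))$. So, uniformly for bounded $z$ and $y$,
$$K(\Phi(z),\Phi(z+\sigma y))=\sigma\varphi(z)\{\kappa(y)+o(1)\}.$$

For $a\le s<t\le b$, write $z=\Phi^{-1}(s)$, $t-s=\sigma\varphi(z)x$, and $\theta=\theta(s)$. Uniformly in $s$ and in bounded $x$,
$$\ell(s,t)=\sigma\varphi(z)\,[\theta-\kappa(x-\theta)+o(1)]_+. \tag{13}$$

Next, we show that
$$\sup_{x>0}\frac{[\theta-\kappa(x-\theta)]_+}{x}=\Psi(\theta). \tag{14}$$
This is clear for $\theta\le0$. For $\theta=\varphi(q)/\Phi(q)$, the tangent to the convex function $\kappa$ at $q$ gives $\kappa(y)\ge\varphi(q)-y(1-\Phi(q))$. Hence $\theta-\kappa(x-\theta)\le x(1-\Phi(q))$, with equality at $x=q+\theta>0$.

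At $x=0$, we have $\theta-\kappa(x-\theta)=-\kappa(\theta)<0$. So there is $x_0>0$ such that, for small $\sigma$, pieces with $x\le x_0$ contribute nothing. Fix $x_1>x_0$. Since $\ell(s,t)\le[t-R(t)]_+=O(\sigma)$, pieces with $x\ge x_1$ contribute $O(1/x_1)$ in total. The remaining pieces have length $O(\sigma)$. By (13) and (14), each contributes at most $(t-s)\{\Psi(\theta(s))+o(1)\}$. Thus
$$\limsup_{\sigma\to0} L(a,b)\le\int_a^b\Psi(\theta(u))\,du+O(1/x_1).$$

For the reverse inequality, start at $a$ and repeatedly take the step $x\in[x_0,x_1]$ that maximizes the ratio in (14). That maximum is at least $\Psi(\theta)-O(1/x_1)$, and the final incomplete piece has length $O(\sigma)$. Letting $\sigma\to0$ and then $x_1\to\infty$ proves the first limit.

Finally, $t-s-h(s,t)=[t-s-K(t,R(s))]_+$. This is at most $[R(s)-s]_+=O(\sigma)$, and it satisfies (13) with $-\theta$ in place of $\theta$. The same argument gives the second limit. ∎

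*Proof of Theorem 4.* For nondecreasing $g$,
$$\mathbf 1\{Y_1\le Y_0\}\le[1+g(Y_0)-g(Y_1)]_+=\int\mathbf 1\{g(Y_1)\le x<1+g(Y_0)\}\,dx.$$
Up to a null set, each event in the integral has the form $\{U>u,V\le v\}$. Its probability is $v-u+N(u,v)$, which among admissible distributions is largest under $C_0$. So the maximum is at most the infimum.

By Theorem 1, the maximum equals $1-L(0,1)$. Fix $\varepsilon>0$. Take a nearly optimal partition of $[0,b]$, with $b<1$ close to $1$, and delete the cuts whose terms vanish. This leaves $0=u_0<\dots<u_k<1$, possibly with $k=0$, such that
$$\Sigma:=\sum_{i=1}^k\{u_i-R(u_i)-K(u_{i-1},R(u_i))\}\ge L(0,1)-\varepsilon.$$
Put $y_i=Q_0(u_i)$ for $1\le i\le k$, with $y_0=-\infty$ and $y_{k+1}=\infty$. Let $g(y)=\#\{1\le i\le k:y_i<y\}$. Then
$$[1+g(Y_0^*)-g(Y_1^*)]_+=\sum_{i=1}^{k+1}\mathbf 1\{Y_0^*>y_{i-1},\ Y_1^*\le y_i\}.$$
For $i\le k$, the $i$th event requires a control rank above $u_{i-1}$ and a treated rank of at most $R(u_i)$. Its probability is therefore at most $R(u_i)-u_{i-1}+K(u_{i-1},R(u_i))$. The last event has probability at most $1-u_k$. These bounds add up to $1-\Sigma\le1-L(0,1)+\varepsilon$. ∎

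## References

Bignozzi, V., G. Puccetti, and L. Rüschendorf (2015). Reducing model risk via positive and negative dependence assumptions. *Insurance: Mathematics and Economics* 61, 17–26.

Côté, B., and R. Wang (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

Fan, Y., and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26, 931–951.

Firpo, S., and G. Ridder (2019). Partial identification of the treatment effect distribution and its functionals. *Journal of Econometrics* 213, 210–234.

Frandsen, B. R., and L. J. Lefgren (2021). Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). *Quantitative Economics* 12, 143–171.

Fredricks, G. A., and R. B. Nelsen (1997). Copulas constructed from diagonal sections. In *Distributions with Given Marginals and Moment Problems*. Kluwer.

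Heckman, J. J., J. Smith, and N. Clements (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64, 487–535.

Kaji, T., and J. Cao (2023). Assessing heterogeneity of treatment effects. arXiv:2306.15048.

Kim, J. H. (2014). Identifying the distribution of treatment effects under support restrictions. arXiv:1410.5885.

Lux, T., and L. Rüschendorf (2019). Value-at-Risk bounds with two-sided dependence information. *Mathematical Finance* 29, 967–1000.

Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications* 26, 803–806.

Mandel, M., and D. Rodan (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Tankov, P. (2011). Improved Fréchet bounds and model-free pricing of multi-asset options. *Journal of Applied Probability* 48, 389–403.

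Williamson, R. C., and T. Downs (1990). Probabilistic arithmetic I. *International Journal of Approximate Reasoning* 4, 89–158.

Zhang, Z., and T. S. Richardson (2024). Bounds on the distribution of a sum of two random variables: Revisiting a problem of Kolmogorov with application to individual treatment effects. arXiv:2405.08806.
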